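# Tight Bounds on the Trade-off Between Age of Actuation and Age of Actuated Information in a Data-Caching Energy Harvesting Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much *age of actuated information (AoAI)* an energy harvesting actuator must accept to bring its average *age of actuation (AoA)* within $\varepsilon$ of the minimum. Data and energy arrive as independent Bernoulli processes, with data rate below one. Each packet is used at most once, and the AoAI is the age of the packet used last. We allow all causal policies and unlimited storage, so our lower bounds hold for every cache and battery size. When the smaller arrival rate is at most $1/2$, one formula gives the least AoAI up to absolute constant factors. If data arrives no faster than energy, the least AoAI grows as $1/\varepsilon$ when the mean data inter-arrival time is an integer, and as $\ln(1/\varepsilon)$ otherwise. In the second case we find it up to an additive constant, and we show that actuating packets in order of arrival is strictly suboptimal. If energy is the scarcer resource, the least AoAI stays bounded, but only if packets may be actuated out of order.

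## I. Introduction

A receiver that acts on status updates should act regularly, and it should act on recent data. The AoA [1] measures the first requirement and the AoAI [2] adds the second. Nikkhah, Ephremides, and Pappas [2] computed both averages for an actuator that stores one data packet and one energy packet and acts as soon as it can. They observed that both averages are nearly symmetric in the two arrival rates, and that extra arrivals can raise the AoA while lowering the AoAI. Their later work treats infinite first-come first-served (FCFS) and last-come first-served (LCFS) queues with random permissions [3], and AoA-optimal scheduling without a cache [4].

These works leave open how far the two metrics can be improved together. Storing packets and spacing the actions evenly can nearly halve the AoA, but stored data becomes stale. We quantify this conflict over all causal policies. Theorem 1 gives the trade-off up to absolute constants when the smaller rate is at most $1/2$. Theorems 2 and 3 give the exact leading coefficient wherever the growth is logarithmic. To our knowledge, no converse for this trade-off was previously available.

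The closest mathematical results concern cost against delay in controlled queues. Berry and Gallager [5] proved a square-root lower bound, and Neely [6] obtained logarithmic delay for piecewise linear costs. Sukumaran [7] derived logarithmic, square-root, and reciprocal bounds for stationary monotone policies. Our constructions borrow threshold-switched drift from [5], [6], and a drift that strengthens near an empty queue from Qu and Varma [8]. Talak and Modiano [9] study a different conflict, between age of information and packet delay.

Queue-length converses do not directly bound the AoAI. A stored packet that is never used costs nothing. The delay of a used packet is weighted by the time until the next action, which the policy controls. Our converse accounts for both effects, and the policy of Theorem 2 exploits the second.

## II. System Model

In each slot $t=1,2,\dots$, a fresh data packet arrives if $\Lambda_1(t)=1$, and an energy packet arrives if $\Lambda_2(t)=1$. These variables are independent Bernoulli variables with means $\lambda_1\in(0,1)$ and $\lambda_2\in(0,1]$. The cache and the battery start empty and have unlimited capacity.

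After observing the arrivals of a slot, the actuator may perform one actuation. This consumes one energy packet and one data packet of its choice. A *policy* may use the whole past and independent randomness, and it may discard packets. It can therefore imitate any system with finite storage, including that of [2].

Let the $n$th actuation occur in slot $T_n$ and use the packet that arrived in slot $G_n$, with $T_0=G_0=0$. For $T_n\le t<T_{n+1}$,
$$A(t)=t-T_n+1,\qquad AI(t)=t-G_n+1 .$$
As in [2], the AoAI is the age of the last actuated packet. The averages $\bar A$ and $\overline{AI}$ are the upper limits of the expected time averages.

A policy is *in-order* if $G_1<G_2<\cdots$. This class contains FCFS with arbitrary discarding, and every policy for the one-packet cache of [2].

We use the notation
$$\mu=\frac1{\min(\lambda_1,\lambda_2)},\quad m=\lfloor\mu\rfloor,\quad p=m+1,\quad f=\mu-m,\quad g=p-\mu,\quad \Delta=\mu-\frac1{\lambda_1}.$$
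Thus $\Delta>0$ exactly when energy is scarcer than data. The numbers of data arrivals, energy arrivals, and actuations up to slot $t$ are $S(t)$, $S_2(t)$, and $N(t)$, and we put $Z=S-N$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the rates.

## III. Analytical Results

### A. The Minimum AoA

Fix a horizon $H$. Let $D_n=T_n-G_n$ and $X_n=\min(T_{n+1},H+1)-T_n$ for $0\le n\le N(H)$. Define
$$\varphi(x)=\frac{(x-m)(x-p)}2,\qquad A_{\min}=p-\frac{mp}{2\mu}=\frac{\mu+1}2+\frac{fg}{2\mu}.$$
Since $x(x+1)/2=px-mp/2+\varphi(x)$, we have
$$\sum_{t=0}^HA(t)=A_{\min}H+\frac{mp}2\Big(\frac H\mu-N(H)\Big)+\sum_n\varphi(X_n)+p-\frac{mp}2, \tag{1}$$
$$\sum_{t=0}^HAI(t)=\sum_{t=0}^HA(t)+\sum_nD_nX_n. \tag{2}$$

The function $\varphi$ is nonnegative on the integers, and $\mathbb EN(H)\le H/\mu$. Hence $\bar A\ge A_{\min}$. This is the slotted form of a standard convexity bound (compare [10]), and the constructions below approach it. For $\varepsilon>0$, we study
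$$F(\varepsilon)=\inf\{\overline{AI}:\ \bar A\le A_{\min}+\varepsilon\}.$$
We write $F_o(\varepsilon)$ for the same infimum over in-order policies.

### B. The Least AoAI

**Theorem 1.** Let $\mu\ge2$ and $0<\varepsilon\le\mu$, and put $s=\Delta+\min(\mu\varepsilon,\sqrt{\mu\varepsilon})$. Then
$$F(\varepsilon)\asymp\Psi:=\mu+\mu^2\left[\frac1{f+s}+\frac{\ln(2+g/s)}{g+s}\right], \tag{3}$$
with constants independent of $\lambda_1$, $\lambda_2$, and $\varepsilon$. If $\lambda_1\le\lambda_2$, then also $F_o(\varepsilon)\asymp\Psi$.

*Proof.* The proof is in Appendix C, using the tools of Appendices A and B. ∎

For an integer $k$ with $\lambda_1k>1$, let $\gamma_k$ be the unique positive solution of
$$(1-\lambda_1+\lambda_1e^{-\gamma})^k=e^{-\gamma}. \tag{4}$$

**Theorem 2.** Suppose that $\lambda_1\le\lambda_2$ and that $\mu$ is not an integer. As $\varepsilon\to0$,
$$F(\varepsilon)=\frac{\lfloor\mu\rfloor}{\gamma_{\lceil\mu\rceil}}\ln\frac1\varepsilon+O(1).$$

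*Proof.* The proof is in Appendix D. ∎

The policy that attains this value uses both ends of the cache. When the cache is well stocked, it actuates the oldest packet and waits $m$ slots. Otherwise it actuates the newest packet and waits at least $m+1$ slots. Stale data is thus in force only during the short intervals.

### C. In-Order Actuation

**Theorem 3.** Suppose that $\lambda_1\lceil\mu\rceil>1$. As $\varepsilon\to0$,
$$F_o(\varepsilon)=\frac1{\lambda_1\gamma_{\lceil\mu\rceil}}\ln\frac1\varepsilon+O\Big(\sqrt{\ln(1/\varepsilon)}\Big).$$

*Proof.* The proof is in Appendix E. ∎

The hypothesis fails only when $\lambda_1\le\lambda_2$ and $\mu$ is an integer. Theorem 1 covers that case.

### D. The Relations Between the Regimes

Table I covers every pair of rates in the model. The bounded entry follows from (15), which also holds for $\mu<2$.

**Table I.** Leading behavior as $\varepsilon\to0$, with $\gamma=\gamma_{\lceil\mu\rceil}$.

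| Rates | Any order, $F$ | In order, $F_o$ |
|---|---|---|
| $\lambda_1\le\lambda_2$, $\mu$ an integer | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| $\lambda_1\le\lambda_2$, $\mu$ not an integer | $\frac{\lfloor\mu\rfloor}{\gamma}\ln\frac1\varepsilon$ | $\frac{\mu}{\gamma}\ln\frac1\varepsilon$ |
| $\lambda_1>\lambda_2$ | bounded | $\frac1{\lambda_1\gamma}\ln\frac1\varepsilon$ |

**Remark 1.** Theorem 1 also locates the transitions. Let $\lambda_1\le\lambda_2$ and $\mu\ge2$. For $1/\mu\le\varepsilon\le\mu$, it gives the square-root law $F\asymp\mu\sqrt{\mu/\varepsilon}$. The fractional part of $\mu$ matters only below $\varepsilon=1/\mu$. In that range, $F\asymp\mu/\varepsilon$ if $\mu$ is an integer.

**Remark 2.** In [3], the AoAI is instead measured from the freshest packet actuated so far. The two conventions agree for in-order policies, so all our statements about $F_o$ hold under both. Our lower bounds on $F$ need the last-packet convention of [2]. Indeed, LCFS actuation at times $\lfloor n\nu\rfloor$, with $\nu\downarrow\mu$, approaches $A_{\min}$ while the metric of [3] tends to $A_{\min}+1/\lambda_1-1$. That metric does not record actions driven by older packets. When $\lambda_1\le\lambda_2$, our results show that the average age of the data behind the latest action nevertheless diverges.

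## IV. Numerical Examples

For $\lambda_1=\lambda_2=1/2$, the formula in [2] gives $\bar A=34/15$, whereas $A_{\min}=3/2$. Coming within $\varepsilon$ of $3/2$ requires an AoAI of order $1/\varepsilon$.

For $\lambda_1=\lambda_2=2/3$, we have $A_{\min}=4/3$ and $\gamma_2=\ln4$. Hence $F=\log_4(1/\varepsilon)+O(1)$, while $F_o\sim\frac32\log_4(1/\varepsilon)$. In-order actuation asymptotically costs 50% more.

The rate pairs $(1/2,2/3)$ and $(2/3,1/2)$ both have $A_{\min}=3/2$. For the first pair, $F$ and $F_o$ are $\Theta(1/\varepsilon)$. For the second, $F$ is bounded and $F_o\sim\frac32\log_4(1/\varepsilon)$. The near symmetry between data and energy observed in [2] therefore does not extend to the optimal trade-off.

## V. Conclusion

We determined the order of the least AoAI compatible with a near-minimal AoA, and its exact leading coefficient in every logarithmic regime. The answer depends on which resource is scarcer, on the fractional part of the mean inter-arrival time, and on whether packets may be reordered. The lower bounds hold for all storage sizes, while the constructions use unlimited storage. The exact coefficient of $1/\varepsilon$ in the integer case remains open.

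## Appendix A. Tools for the Lower Bounds

Write $\omega(u)=e^u-1-u$, $x^+=\max(x,0)$, and $x^-=\max(-x,0)$. The first lemma says that a causal controller cannot keep a random walk close to its minimum over a long window.

**Lemma 1.** Let $k$ be a positive integer with $v=\lambda_1-1/k>0$. Put $\gamma=\gamma_k$ and $\xi_t=\Lambda_1(t)-1/k$. Suppose $Y_t$ is determined by the history up to slot $t$, and $Y_t-Y_{t-1}\le\xi_t$. Then, for every integer $K\ge1$,
$$\mathbb E\Big[\frac1K\sum_{t=0}^{K-1}Y_t-\min_{0\le t\le K}Y_t\Big]\ge\frac{\ln(\gamma vK)-3}{\gamma}-2 .$$
The same bound holds on every deterministic shift of the window.

*Proof.* Let $R_t=Y_t-\min_{u\le t}Y_u$, and let $\iota_t$ be the decrease of the running minimum in slot $t$. The left side equals $r+\alpha$, where
$$r=\frac1K\sum_{t=0}^{K-1}\mathbb ER_t,\qquad \alpha=\frac1K\sum_{t=1}^Kt\,\mathbb E\iota_t .$$
We may assume $\alpha<\infty$. Note that $R_t\le(R_{t-1}+\xi_t)^+$ and $\iota_t\ge(R_{t-1}+\xi_t)^-$.

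Fix $y\ge0$ and let $\psi(x)=\omega(\gamma(y+1-x)^+)$. By (4), $\mathbb Ee^{-\gamma\xi_t}=1$. Therefore
$$\mathbb E\psi(x+\xi_t)\ge\psi(x)+\gamma v\,\mathbf 1\{x\le y\}.$$
For $x\le y$ this is a direct computation. For $x>y$ it is Jensen's inequality, since $\psi(x)$ is a convex function of $e^{-\gamma x}$.

The function $\psi$ is nonincreasing. On $[-1,\infty)$, both $\psi$ and $|\psi'|/\gamma$ are at most $e^{\gamma(y+2)}$. With $P_t=\mathbb P(R_{t-1}\le y)$, it follows that
$$\mathbb E\psi(R_t)-\mathbb E\psi(R_{t-1})\ge\gamma vP_t-\gamma e^{\gamma(y+2)}\mathbb E\iota_t .$$
Multiply by $t$ and sum over $1\le t\le K$. The left side sums to at most $K\,\mathbb E\psi(R_K)$, so
$$\gamma v\sum_ttP_t\le Ke^{\gamma(y+2)}(1+\gamma\alpha)\le Ke^{\gamma(y+2+\alpha)} .$$
Since $0\le P_t\le1$, we have $\sum_ttP_t\ge\frac12(\sum_tP_t)^2$. Hence
$$\frac1K\sum_tP_t\le e^{\gamma(y-y_0)/2},\qquad y_0=\frac{\ln(\gamma vK/2)}\gamma-2-\alpha .$$
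Integrating the complementary probabilities over $0\le y\le y_0$ gives $r\ge y_0-2/\gamma$. This inequality is trivial if $y_0\le0$. The claim follows. ∎

Now fix a policy with $\bar A\le A_{\min}+\varepsilon$, and define $s$ as in Theorem 1. Let $e_n$ be the distance from $X_n$ to $\{m,p\}$, so that $\varphi(X_n)=e_n(e_n+1)/2$. From (1) and the Cauchy–Schwarz inequality,
$$\frac H\mu-\mathbb EN(H)\le\frac{2\varepsilon H}{mp}+o(H),\qquad \mathbb E\sum_ne_n\le\min\Big(\varepsilon,\sqrt{\frac{2\varepsilon}\mu}\Big)H+o(H). \tag{5}$$
The minimum in (5) is at most $2s/\mu$.

**Lemma 2.** Let $1\le h\le m$ be an integer, and put
$$b=\frac{2\lambda_1\Delta}\mu+\frac{4\varepsilon}{mp}+\frac{2s}\mu\Big(\frac2{m-h+1}+\frac1m\Big).$$
There is $\bar Q\in[0,\infty]$ with $\overline{AI}\ge A_{\min}+h\bar Q$ such that, for every integer $K\ge1$,
$$\bar Q\ge\max\big\{\mathbb E(S(K)-K/m)^+,\ \mathbb E(K/p-S(K))^+\big\}-1-Kb, \tag{6}$$
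$$\bar Q\ge\frac{\ln(\gamma_pvK)-3}{\gamma_p}-3-Kb,\qquad v=\lambda_1-\frac1p. \tag{7}$$

*Proof.* Call a packet *exposed* if it is used at some $T_n\le H$ with $X_n\ge h$. Call every other packet that arrives by slot $H$ *hidden*. Let $Q(t)$ count the exposed packets with $G_n\le t<T_n$, and put
$$\bar Q=\liminf_{H\to\infty}\frac1H\sum_{t\le H}\mathbb EQ(t).$$
The sum of $Q(t)$ is the total delay of the exposed packets. So (1) and (2) give $\overline{AI}\ge A_{\min}+h\bar Q$.

The process $Q$ depends on the future, so we compare it with two causal processes. Let $U_k(t)$ count the slots in $[1,t]$ in which $A>k$. Define
$$Y(t)=Z(t)-\frac{\min(A(t),p)+U_p(t)}p, \tag{8}$$
$$Y'(t)=Z(t)-\frac{\min(A(t),m)}m+\frac1m\sum_{n:\,T_{n+1}\le t}(m-X_n)^+ .$$
In a slot without actuation, $Y$ changes by $\Lambda_1(t)-1/p$, and $Y'$ changes by at least $\Lambda_1(t)-1/m$. In a slot with actuation, $Y$ changes by at most $\Lambda_1(t)-1/p$, and $Y'$ changes by exactly $\Lambda_1(t)-1/m$.

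A hidden packet is either unused by slot $H$, or used at an actuation with $e_n\ge m-h+1$. Each hidden packet contributes at most $2$ to the total variation of $Z-Q$. Also, $\lambda_1-1/\mu=\lambda_1\Delta/\mu$, and both $U_p(H)$ and $\sum_n(m-X_n)^+$ are at most $\sum_ne_n$.

By (5), each of $Y$ and $Y'$ therefore has the form $Q-a+J$. Here $a(t)\in[0,1]$, and $J$ has expected total variation at most $bH+o(H)$ on $[0,H]$. Since $Q\ge0$, for any window $\mathcal W\subseteq[0,H]$ and any $t\in\mathcal W$,
$$Q(t)\ge Y(t)-\min_{\mathcal W}Y-1-\operatorname{TV}_{\mathcal W}(J), \tag{9}$$
where $\operatorname{TV}$ denotes total variation. The same holds for $Y'$.

Apply (9) to $Y'$ on $[t-K,t]$ and to $Y$ on $[t,t+K]$, and average over $t$. This gives (6). For (7), apply (9) and Lemma 1 to $Y$ on the windows $[iK,(i+1)K]$. ∎

## Appendix B. Tools for the Upper Bounds

We use Kingman's bound [11]. For a random walk started at $0$, with i.i.d. steps of mean $-d<0$ and variance $\sigma^2$, the expected supremum is at most $\sigma^2/(2d)$.

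**Lemma 3.** Let $\xi\ge-2$ have mean $d$ and satisfy $\mathbb E\xi^2\le w$. Let $0<\theta\le1/3$ and $V(x)=\omega(\theta x^-)$. For every real $x$,
$$\mathbb EV(x+\xi)-V(x)\le w\theta^2-\theta(d-w\theta)(e^{\theta x^-}-1), \tag{10}$$
$$\mathbb E((x+\xi)^+)^2-(x^+)^2\le2dx^++w. \tag{11}$$

*Proof.* We have $V'(x)=-\theta(e^{\theta x^-}-1)$, and $V''\le2\theta^2e^{\theta x^-}$ almost everywhere on $[x-2,\infty)$. Taylor's formula gives (10). Inequality (11) follows from $(x+\xi)^+\le|x^++\xi|$. ∎

**Omitted actuations.** Each construction plans its actuations without looking at the battery. A planned actuation is omitted if data or energy is missing. If only energy is missing, the chosen data packet is discarded. An omission in slot $t$ requires the planned count to exceed $S(t)$ or $S_2(t)$.

For each construction we check that this event has exponentially small probability in $t$. In each of them, the probability of planning no actuation in $(t,2t]$ is also exponentially small. The first planned actuation after the last omission therefore occurs at a time $\tau$ with an exponential tail. The slots before $\tau$ contribute at most $\mathbb E\tau^2<\infty$ to the summed ages. We may thus ignore omissions when computing averages.

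**The AoA.** If the planned intervals have long-run mean $\nu\ge\mu$, then (1) and $mp\le2\mu^2$ give
$$\bar A\le A_{\min}+(\nu-\mu)+\mathbb E\varphi(X)/\mu, \tag{12}$$
where $\mathbb E\varphi(X)$ is the long-run mean per interval. We always take $\mu<\nu\le\mu+\varepsilon/2$.

**Timer schedules.** Thin the data independently to rate $\lambda=1/\nu<\min(\lambda_1,\lambda_2)$. At time $0$ and after each actuation, proceed as follows.

1. If the cache is empty, wait for an admitted packet.
2. With $q\ge1$ packets present, draw a timer $x\ge1$ whose law depends only on $q$.
3. Actuate $x$ slots later.

The successive values of $q$ form the Markov chain
$$q'=\max(1,q+\xi),\qquad \xi=\operatorname{Bin}(x,\lambda)-1 .$$
We call the event $q+\xi=0$ an *outage*. It requires $q=1$, and it adds a geometric wait of mean $\nu$ to the next interval.

Our timers satisfy $\lambda x\le4$, so $\mathbb E\xi^2\le4+9=13$. They also satisfy $\mathbb E[\xi\mid q]\le-d_0<0$ for $q$ above a level $L$. The chain has bounded jumps and can always step down. Hence it regenerates at outages, its cycles have exponential tails, and it has a unique stationary law $\pi$. Long-run averages are given by the renewal-reward theorem. Write $\Pi(j)=\pi(q\le j)$.

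Every admitted packet is used, so the mean interval is $\nu$. The planned count never exceeds the number of admitted packets, so Chernoff's bound gives the condition on omissions.

By (11) and stationarity, $\mathbb E(q-L)^+\le13/(2d_0)$. While a timer runs, the cache holds at most $q+\xi+1$ packets. Its time-average content $\bar Z$ therefore satisfies
$$\bar Z\le L+\lambda\,\mathbb E\big[x((q-L)^++\xi+1)\big]\le L+26/d_0+16. \tag{13}$$
For any order of use, the total delay $\sum_nD_n$ up to slot $H$ is at most the summed cache content.

## Appendix C. Proof of Theorem 1: The Uniform Law

Here $m\ge2\mu/3$, $p\le3\mu/2$, $\mu/2\le A_{\min}\le\mu$, and $\varepsilon\le s$.

### 1) Lower bound

If $s\ge\mu/4$, then $\Psi\lesssim\mu$, and $\overline{AI}\ge A_{\min}$ suffices. Assume $s<\mu/4$. Then $1/\mu\le\lambda_1\le4/(3\mu)\le2/3$.

Apply Lemma 2 with $h=\lceil m/2\rceil$. We obtain $b\lesssim s/\mu^2$ and $\overline{AI}\gtrsim\mu(1+\bar Q)$. Moreover,
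$$\frac1m-\lambda_1\lesssim\frac f{\mu^2},\qquad \frac g{\mu^2}\lesssim v=\frac{\lambda_1(g+\Delta)}p\lesssim\frac{g+s}{\mu^2}.$$

For $K\ge\mu$, the variance of $S(K)$ is at least $K/(3\mu)$. Its fourth central moment is at most six times the squared variance. Hölder's inequality then gives $\mathbb E(S(K)-\lambda_1K)^\pm\gtrsim\sqrt{K/\mu}$. By (6), for each $z\in\{f+s,\,g+s\}$,
$$1+\bar Q\ge c\sqrt{K/\mu}-CKz/\mu^2,$$
with absolute constants $c,C>0$. Take $K=\lfloor c'\mu^3/z^2\rfloor$ for a small absolute $c'$. If $K\ge\mu$, this yields $1+\bar Q\gtrsim\mu/z$. If $K<\mu$, the same conclusion is trivial, because $\mu/z\lesssim1$.

It remains to obtain the logarithmic factor when $g/s$ exceeds a large absolute constant. Write $\gamma=\gamma_p$. By (4), $\gamma\le-p\ln(1-\lambda_1)\le6$. On $[-6,6]$ we have $e^{-x}-1+x\gtrsim x^2$. Substitute $x=\gamma(\Lambda_1-1/p)$ and take expectations. This gives $\gamma v\gtrsim\gamma^2/\mu$, so $\gamma\lesssim(g+s)/\mu$.

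Use (7) with $K=\lceil1/(\gamma b)\rceil$. Since $v/b\gtrsim g/s$,
$$\bar Q+3+b\ge\frac{\ln(v/b)-4}\gamma\gtrsim\frac{\mu\ln(2+g/s)}{g+s}.$$
As $b\lesssim1$, we conclude that $F\gtrsim\Psi$.

### 2) Upper bound when $\Delta\le s/2$

This case includes $\lambda_1\le\lambda_2$. Put $\sigma=c_0\min(\mu\varepsilon,\sqrt{\mu\varepsilon})$, where the absolute constant $c_0\le1/4$ is fixed below. Then $\sigma\asymp s$. Define
$$\ell=\Big\lceil\frac{240\mu}{1+\sigma}\Big\rceil,\qquad L=\ell+\Big\lceil\frac{52\mu\ln(2+g/\sigma)}{g+\sigma}\Big\rceil .$$
Use an FCFS timer schedule. Obtain the timer by unbiased random rounding of
$$\bar x(q)=\begin{cases}p+\sigma+\mu\min(1,240/q),&q\le\ell,\\ p+\sigma,&\ell<q\le L,\\ m-\sigma,&q>L\end{cases}$$
to an adjacent integer. Then $1\le x\le4\mu$.

The drift $d(q)=\lambda\bar x(q)-1$ is nonincreasing, and it is at most $-(f+\sigma)/\mu$ above $L$. Choose $\nu$ so close to $\mu$ that $d(q)\ge\frac12(\bar x(q)/\mu-1)$ for all $q\le L$.

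Let $1\le i<j\le L$. Apply (10) to $V(q-j)$ with $w=13$ and $\theta=d(j)/26$. This function does not change in a step from $q>j$, and reflection at $1$ only lowers it. Stationarity gives
$$\sum_{q\le j}\pi(q)\,\frac{\theta d(q)}2\,(e^{\theta(j-q)}-1)\le13\theta^2\,\Pi(j).$$
Keeping only the terms with $q\le i$, we obtain
$$\Pi(i)\le\frac{d(j)}{d(i)}\cdot\frac{\Pi(j)}{e^{d(j)(j-i)/26}-1}. \tag{14}$$

Take $(i,j)=(\ell,L)$. Since $d(\ell)\ge(1+\sigma)/(4\mu)$, we get $\Pi(\ell)\le4\sigma/(1+\sigma)$.

Next take $j=2i$, with $240\le2i\le\ell$. Then $d(j)(j-i)\ge60$, so $\Pi(i)\le\Pi(2i)/8$. Iteration gives $\Pi(q)\lesssim(q/\ell)^3\Pi(\ell)$ for $q\le\ell$. Summing over dyadic ranges,
$$\sum_{q\le\ell}\pi(q)\frac{\mu^2}{q^2}\lesssim\frac{\mu^2}{\ell^2}\Pi(\ell)\lesssim\sigma+\sigma^2 .$$

For an interval whose timer starts at $q>\ell$, the mean of $\varphi$ is at most $\sigma+\sigma^2$. For $q\le\ell$, it is $\lesssim\mu^2/q^2$, including the possible geometric wait when $q=1$. Hence
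$$\mathbb E\varphi(X)\lesssim\sigma+\sigma^2\le2c_0\mu\varepsilon,$$
with an implied constant independent of $c_0$. For small enough $c_0$, (12) gives $\bar A\le A_{\min}+\varepsilon$.

Given the history at an actuation, the next interval has mean $\lesssim\mu$. By (2) and (13),
$$\overline{AI}\lesssim\mu(1+\bar Z)\lesssim\mu\Big(L+\frac\mu{f+\sigma}\Big)\lesssim\Psi .$$
The policy is in-order, so this also proves the claim about $F_o$.

### 3) Upper bound when $\Delta>s/2$

Now $\lambda_1>\lambda_2$ and $s\asymp\Delta$. We admit all data, always use the newest packet, and plan intervals in $\{m,p\}$ with long-run mean $\nu\le\mu+\min(\varepsilon,g)/2$. By (12), $\bar A\le A_{\min}+\varepsilon$.

Compute $Z$ from the planned count, and let $M(t)=\sup_{u\ge t}(Z(t)-Z(u))$. At most $M(t)$ of the packets present at the end of slot $t$ are ever used. Indeed, if the $j$th of them is used in slot $u$, then all arrivals in $(t,u]$ have already been removed, so $Z(t)-Z(u)\ge j$. By (2), $\overline{AI}\le\bar A+p\bar M$, where $\bar M$ is the upper time average of $\mathbb EM(t)$.

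*Case $\min(f,g)\le\Delta$.* Plan $T_n=\lfloor n\nu\rfloor$. Both arrival rates exceed $1/\nu$, so omissions are exponentially unlikely. We have
$$M(t)\le1+\sup_{j\ge0}\big(j/\mu-S(t+j)+S(t)\big).$$
Kingman's bound gives
$$\overline{AI}\le A_{\min}+\varepsilon+p\Big(1+\frac\mu{2\Delta}\Big). \tag{15}$$
This is $\lesssim\Psi$, because $\min(f,g)+s\le3\Delta$. The derivation of (15) used only $\lambda_1>\lambda_2$.

*Case $\min(f,g)>\Delta$.* Here $\Delta<1/2$, so $\lambda_1p\le2$. Let $W_n=S(T_n)-\lambda_1\nu n$. Plan the next interval to be $p$ if $W_n<0$, and $m$ otherwise. Then
$$Z(T_n)=W_n+\delta n,\qquad\delta=\lambda_1\nu-1\ge\Delta/\mu .$$
The increments of $W$ are at least $-2$ and have conditional second moment at most $3$. Their mean is $d=\lambda_1(p-\nu)\asymp g/\mu$ when $W_n<0$, and at most $-f/\mu$ otherwise.

By (11), the Cesàro means of $\mathbb EW_n^+$ are at most $3\mu/(2f)$, and $\mathbb E(W_n^+)^2\le3n$. By (10) with $\theta=d/6$,
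$$\mathbb E[V(W_{n+1})\mid W_0,\dots,W_n]\le V(W_n)+3\theta^2(1-V(W_n)). \tag{16}$$
Thus $\mathbb EV(W_n)\le1$ for all $n$. Since $e^u\le2\omega(u)+2$, also $\mathbb Ee^{\theta W_n^-}\le4$. In particular, $W_n/n\to0$ in probability, so $T_n/n\to\nu$ in probability and $\mathbb EN(t)/t\to1/\nu$.

We next check omissions. A data shortage at $T_n$ requires $W_n<-\delta n$. For fixed $\nu_1\in(\mu,\nu)$, an energy shortage requires
$$S_2(\lfloor\nu_1n\rfloor)<n\qquad\text{or}\qquad S(\lfloor\nu_1n\rfloor)\ge\lambda_1\nu n-W_n^- .$$
All three events are exponentially unlikely in $n$, and $mn\le T_n\le pn$.

Put $\kappa=1+3\theta/\delta$. By (16), $e^{-\theta\delta j}(V(W_{n+j})+\kappa)$ is a nonnegative supermartingale in $j$. The maximal inequality gives
$$\mathbb P\Big(\theta\sup_{j\ge0}(W_{n+j}^--\delta j)>y\Big)\le2(1+\kappa)e^{-y}.$$
Since $M(T_n)=\sup_{j\ge0}(W_n-W_{n+j}-\delta j)$, we obtain
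$$\mathbb EM(T_n)\le\mathbb EW_n^++\frac{1+\ln(2+2\kappa)}\theta .$$
Finally, $M(t)\le1+M(T_{n+1})$ for $T_n\le t<T_{n+1}$. At most $H/m+1$ intervals start by slot $H$, and each has length at most $p$. Hence
$$\bar M\lesssim\frac\mu f+\frac\mu g\ln\Big(2+\frac g\Delta\Big).$$
Since $f,g>\Delta\asymp s$, this gives $\overline{AI}\lesssim\Psi$. ∎

## Appendix D. Proof of Theorem 2: The Exact Coefficient

*Lower bound.* Apply Lemma 2 with $h=m$. Since $\Delta=0$, we have $b=O(\varepsilon)$. Taking $K=\lceil1/\varepsilon\rceil$ in (7) gives $\bar Q\ge\gamma_p^{-1}\ln(1/\varepsilon)-O(1)$, as required.

*Upper bound.* Let $L=\lceil\gamma_p^{-1}\ln(C_1/\varepsilon)\rceil$, where $C_1$ is a large constant depending on the rates. Use the timer $x=p$ for $q\le L$ and $x=m$ for $q>L$.

Let $\zeta\in(0,1)$ solve $(1-\lambda+\lambda\zeta)^p=\zeta$. Choose $\nu$ so close to $\mu$ that $\lambda\ge(\lambda_1+1/p)/2$ and $\zeta^L\le2\varepsilon/C_1$. The first condition makes all constants below independent of $\varepsilon$.

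For $q\le L$ we have $\mathbb E\zeta^{q+\xi}=\zeta^q$, and reflection lowers $\zeta^{q+\xi}$ by $1-\zeta$ at an outage. From a state $q>L$, the value $\zeta^q$ rises by at most $\zeta^L$. By stationarity, the outage probability satisfies
$$P_{\rm out}\le\frac{\zeta^L}{1-\zeta}. \tag{17}$$
We have $\varphi(X)=0$ except after an outage, when its mean is $O(1)$. For large $C_1$, (12) gives $\bar A\le A_{\min}+\varepsilon$. Also, (13) with $d_0=f/\mu$ gives $\bar Z\le L+O(1)$.

We now choose the packets. If more than $L$ packets will remain after an actuation, use the oldest one. The next interval is then $m$. Otherwise use the newest one, and call the actuation *long*. The next interval is then at least $p$, with conditional mean at most $p+\nu$. By (2),
$$\overline{AI}\le\bar A+m\bar Z+(1+\nu)\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{\text{long }T_n\le H}D_n. \tag{18}$$

Consider a long actuation at $T_n$. Every packet admitted in $(G_n,T_n]$ was used before $T_n$, while the older packet from slot $G_n$ was still present. Each was therefore used at a long actuation. Long actuations are at least $p$ slots apart, so at most $D_n/p$ packets were admitted in $(G_n,T_n]$.

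Let $\Gamma(t)$ be the largest $j\le t$ such that at most $j/p$ packets were admitted in $(t-j,t]$. We have shown that $D_n\le\Gamma(T_n)$ at every long actuation. By Chernoff's bound,
$$\mathbb E\Gamma(t)\le\sum_{j\ge1}j\,\mathbb P(\operatorname{Bin}(j,\lambda)\le j/p)=O(1).$$
The sum in (18) is at most $\sum_{t\le H}\Gamma(t)$. Hence $\overline{AI}\le mL+O(1)$. ∎

## Appendix E. Proof of Theorem 3: In-Order Policies

Put $k=\lceil\mu\rceil$. For an in-order policy and $T_n\le t<T_{n+1}$, let $Q_o(t)=S(t)-S(G_n)$. This is the number of arrivals in the last $AI(t)-1$ slots.

Let $0<\eta<\lambda_1$. Apply Kingman's bound backward in time, once for each sign. This gives
$$\mathbb E\max_{0\le j\le t}\big(|S(t)-S(t-j)-\lambda_1j|-\eta j\big)\le1/\eta .$$
Substituting $j=AI(t)-1$, we obtain
$$\frac{\mathbb EQ_o(t)-1/\eta}{\lambda_1+\eta}\le\mathbb E\,AI(t)-1\le\frac{\mathbb EQ_o(t)+1/\eta}{\lambda_1-\eta}. \tag{19}$$
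Take $\eta=(\ln(1/\varepsilon))^{-1/2}$. It now suffices to match the time average of $\mathbb EQ_o$ to $\gamma_k^{-1}\ln(1/\varepsilon)$ within $O(1)$.

*Lower bound.* We have $\mathbb EU_k(H)\le\varepsilon H+o(H)$. For non-integer $\mu$, this follows from (5). For integer $\mu$, use (1) with $(m-1,m)$ in place of $(m,p)$, which leaves $A_{\min}$ unchanged.

The process $Q_o$ is causal and nonnegative, and its increments are at most those of $Z$. So Lemma 1 applies to (8) with $Q_o$ and $k$ in place of $Z$ and $p$. Inequality (9) holds with $Q_o$ in place of $Q$ and $J=-U_k/k$. Windows of length $\lceil1/\varepsilon\rceil$ show that the lower time average of $\mathbb EQ_o$ is at least $\gamma_k^{-1}\ln(1/\varepsilon)-O(1)$.

*Upper bound for $\lambda_1\le\lambda_2$.* Here $\mu$ is not an integer. Use the timers of Appendix D with FCFS. Apply (19) to the admitted stream, whose rate is $\lambda_1-O(\varepsilon)$. For this stream $Q_o$ is the cache content, whose average is at most $L+O(1)$.

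*Upper bound for $\lambda_1>\lambda_2$.* Run the timer procedure without thinning, with $L=\lceil\gamma_k^{-1}\ln(C_1/\varepsilon)\rceil$. For $q\le L$, use $x=k$. For $q>L$, use $x=p$ with probability $\rho$ and $x=m$ otherwise.

Fix an integer $L'\ge p$. At each actuation, use the oldest packet that has at most $L+L'$ newer packets, and discard all older ones. This policy is in-order, and $Q_o\le L+L'+p$. Its chain is
$$q'=\min\big(L+L',\,\max(1,q+\xi)\big).$$
The cap is inactive in a step from $q\le L$. Hence (17) holds with $\zeta=e^{-\gamma_k}$ for every $\rho$. For large $C_1$, both $\mathbb E\varphi(X)/\mu$ and $P_{\rm out}/\lambda_1$ are then at most $\varepsilon/2$.

The mean interval is $\nu(\rho)=\mathbb Ex+P_{\rm out}/\lambda_1$, and $P_{\rm out}>0$. We need $\mu<\nu(\rho)\le\mu+\varepsilon/2$. If $\mu$ is an integer, $\rho=0$ suffices.

Otherwise, choose $\rho_0\in(0,f)$ with $\lambda_1(m+\rho_0)>1$. For $\rho=\rho_0$, the mean of $\xi$ is bounded below by a positive constant in every state. Apply (10) to $V(q-L-L')$, with $w=p^2$ and a small fixed $\theta$. The cap does not change this function. Stationarity shows that $\Pi(L)\to0$ as $L'\to\infty$, uniformly in $L$. We can therefore fix $L'$, independently of $\varepsilon$, so that
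$$\nu(\rho_0)\le m+\rho_0+(1+1/\lambda_1)\Pi(L)<\mu .$$
On the other hand, $\nu(1)>p>\mu$. The chain is finite with one recurrent class, so $\nu(\rho)$ is continuous and a suitable $\rho$ exists.

By (12), $\bar A\le A_{\min}+\varepsilon$. The planned rate $1/\nu(\rho)$ is below $\lambda_2$, and the regeneration cycles have exponential tails. Chernoff's bound, applied to the cycles and to $S_2$, gives the condition on omissions. Finally, $Q_o\le L+O(1)$, and (19) completes the proof. ∎
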